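\documentclass[reprint,amsmath,amssymb,pra,aps]{revtex4-1}

\usepackage{tikz}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}_0}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Least squares prediction on a quantum computer by two reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Schuld, Sinayskiy and Petruccione that the prediction of a linear regression model can be written into one qubit in time logarithmic in the size of the data, provided the data are amplitude encoded and close to low rank. Our algorithm reflects alternately about two data states and stops after a random number of steps. The normal equations say that the fitted parameters are stationary under these reflections, and a telescoping sum bounds everything else. No phase estimation, block encoding, polynomial approximation, postselection or amplitude amplification is used. For condition number $\kappa$ and accuracy $\epsilon$, the qubit is prepared in $\mathcal{O}(\kappa^2\epsilon^{-1})$ steps, and the original bound of $\mathcal{O}(\kappa^2\epsilon^{-3})$ also covers the measurements needed to read it.
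\end{abstract}

\maketitle

\section{Introduction}

A learning machine is judged by what it says about inputs it has not seen. In regression the answer is a real number, and a standard way to produce it is to fit a linear function to the training data by least squares and evaluate the fit at the new input. This amounts to applying the pseudoinverse of the data matrix $\bX$, which is costly when the number $N$ of features and the number $M$ of examples are large.

Wiebe, Braun and Lloyd \cite{wiebe12} used the linear systems algorithm of Harrow, Hassidim and Lloyd \cite{harrow09} to prepare the fitted parameters as a quantum state when $\bX$ is sparse. Schuld, Sinayskiy and Petruccione (SSP) \cite{schuld16} pointed out that a prediction can be made without ever reading this state. For amplitude encoded data with $\bX^T\bX$ dominated by a few eigenvalues, they write the prediction into the off-diagonal element of one qubit, with a runtime estimated as $\mathcal{O}(\log N\,\kappa^2\epsilon^{-3})$. Here $\kappa$ is the condition number of $\bX$ and $\epsilon$ the accuracy. Their routine combines density matrix exponentiation \cite{lloyd14}, phase estimation, a conditional inversion of eigenvalues and amplitude amplification.

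Later tools offer other routes. The data state yields a block encoding of $\bX^T\bX$ \cite{low19,gilyen19}, which can be handed to a linear system solver. The simplest suitable solvers we know work with the kernel of an augmented matrix. Dalzell \cite{dalzell24} finds this kernel by singular value transformation, and Li \cite{li25} by phase estimation on a product of two reflections. Dalzell, Li and Su (DLS) \cite{dls26}, whose work is the closest to ours, average the powers of that product. To derive the SSP result from their solver, one still has to block-encode the augmented normal equations, implement the average as a postselected linear combination of unitaries, and recover the scale and sign of the prediction from a normalised solution state.

In this Article we show that these layers can all be dropped. If the targets are stored as an extra column of the data matrix, the reflections about the original and the extended data state are already the right two reflections. The average can be taken with a classical random number, and the same circuit supplies both the prediction and its normalisation. The proof then consists of two matrix identities and one telescoping sum.

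Several ingredients are borrowed, although we prove everything we use. Splitting the extra coordinate into a stationary part and a remainder follows Li and DLS, and averaging the powers follows DLS. The remainder is handled by the identity behind the effective spectral gap lemma \cite{lee11}, together with Riesz's argument for the mean ergodic theorem \cite{riesz38}. Contracting two states over a shared register is the mechanism of the block encodings in \cite{low19,utsumi25}, and sampling the terms of a linear combination is a known way to estimate overlaps \cite{wang24}. Our contribution is the direct algorithm for prediction that results.

\section{Prediction from the normal equations}

Let the training inputs be the rows of $\bX\in\mathbb{R}^{M\times N}$, let $\by\in\mathbb{R}^M$ hold their targets, and let $\xt\in\mathbb{R}^N$ be the new input. As in SSP the data are normalised, $\|\bX\|_F=\|\by\|=\|\xt\|=1$, where $\|\cdot\|_F$ is the Frobenius norm. The least squares parameters and the prediction are
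\[
\bw=\bX^+\by,\qquad \tilde y=\xt^T\bw,
\]
with $\bX^+$ the pseudoinverse. The matrix $\bX$ may be dense and rank deficient, and the fit need not be exact.

The matrix $\rho=\bX^T\bX$ has trace one. Write $\lmin$ and $\lmax$ for its extreme nonzero eigenvalues, so that $\kappa^2=\lmax/\lmin$. Like SSP, we take a number $0<c\le\lmin$ as given. Put
\[
\bu=\sqrt{c}\,\bw,\qquad p=\frac{1}{1+\|\bu\|^2},\qquad \bg=\rho^+\bu .
\]
Since $\|\bX^+\|\le c^{-1/2}$, we have $\|\bu\|\le1$ and $\frac12\le p\le1$. The vector $\bu$ lies in the range of $\rho$, so $\rho\bg=\bu$ and $\|\bg\|\le\|\bu\|/c$. It also satisfies the normal equations $\rho\bu=\sqrt{c}\,\bX^T\by$.

Now add a feature with index $0$ that vanishes on every input. This changes neither $\tilde y$ nor the nonzero eigenvalues. Its unit vector $\be$ satisfies $\bX\be=0$ and is orthogonal to $\xt$ and $\bu$. Filling the empty column with the targets gives
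\[
\bZ=\bX-\sqrt{c}\,\by\,\be^T,\qquad \|\bZ\|_F^2=1+c\le2 .
\]
The normal equations yield the two identities on which the algorithm rests:
\begin{align}
\bX^T\bZ\,(\be+\bu)&=\rho\bu-\sqrt{c}\,\bX^T\by=0,\label{Eq:one}\\
\bZ^T\bX\,\bg&=\rho\bg-\be\,(\rho\bu)^T\bg=\bu-\|\bu\|^2\be.\label{Eq:two}
\end{align}

\section{The two-reflection algorithm}

We encode vectors and matrices in amplitudes, without normalising them:
\[
\ket{\ba}=\sum_j a_j\ket{j},\qquad \ket{\bX}=\sum_{j,m}X_{mj}\ket{j}\ket{m},
\]
and likewise for $\ket{\bZ}$. The input consists of circuits that prepare $\ket{\bX}$, $\ket{\by}$ and $\ket{\xt}$ from the all-zero state. A \emph{call} runs one of these circuits forwards or backwards, possibly controlled by a qubit. SSP also need controlled preparation for their last step and inverse preparation for amplitude amplification. The case in which only copies of the states are available is treated in Sec.~\ref{Sec:runtime}.

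\begin{theorem}\label{Thm}
Let $0<\epsilon\le1$.

(i) With $\mathcal{O}(c^{-1}\epsilon^{-1})$ calls and $\mathcal{O}(c^{-1}\epsilon^{-1}\log NM)$ further one- and two-qubit gates, one can prepare a qubit whose off-diagonal element is within $\epsilon/2$ of $p\sqrt{c}\,\tilde y/2$. With $\be$ in place of $\xt$, the element is within $\epsilon/2$ of $p/2$.

(ii) At $\mathcal{O}(\epsilon^{-2})$ times this cost, one can output $\sqrt{c}\,\tilde y$ to within $\epsilon$ with probability at least $2/3$.

If a bounded number of eigenvalues of $\rho$ carry half of its trace and $c=\Theta(\lmin)$, then $c^{-1}=\mathcal{O}(\kappa^2)$.
\end{theorem}

We build a unitary $W$ from two reflections (Step A) and show that it fixes a state encoding the parameters (Step B). Averaging the powers of $W$ extracts this state from a known initial state (Step C), and an ancilla records its overlap with the new input (Step D).

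\begin{figure}[t]
\centering
\begin{tikzpicture}
\node[draw] at (0,0) {$A$: features};
\node[draw] at (2.6,0) {$B$: examples};
\node[draw] at (5.2,0) {$C$: features};
\draw[thick] (-0.9,0.45)--(-0.9,0.6)--(3.6,0.6)--(3.6,0.45);
\node at (1.35,0.9) {reflection about $\ket{\bZ}$};
\draw[thick] (1.6,-0.45)--(1.6,-0.6)--(6.1,-0.6)--(6.1,-0.45);
\node at (3.85,-0.9) {reflection about $\ket{\bX}$};
\end{tikzpicture}
\caption{The two reflections share the register that indexes the examples. Summing over this index produces the matrix $\bX^T\bZ$ of the normal equations.}
\label{Fig}
\end{figure}

\subsection{State preparation}

We use two feature registers $A,C$ and one example register $B$ (see Figure~\ref{Fig}). The state $\ket{\bZ}$ is always placed on $AB$, and $\ket{\bX}$ on $CB$. Define the orthogonal projectors
\[
P_Z=\frac{\ketbra{\bZ}{\bZ}}{1+c}\otimes I_C,\qquad P_X=I_A\otimes\ketbra{\bX}{\bX},
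\]
and the unitary
\[
W=(2P_X-I)(I-2P_Z).
\]

The normalised state $(\ket{\bX}-\sqrt{c}\,\ket{\be}\ket{\by})/\sqrt{1+c}$ in $P_Z$ takes two calls to prepare. Put a flag qubit into $(\ket{0}-\sqrt{c}\ket{1})/\sqrt{1+c}$, prepare the inputs on $AB$ if it is $0$, and prepare the targets on $B$ if it is $1$. Then clear the flag by flipping it when $A$ is zero. To reflect about a prepared state, undo the preparation, change the sign of the all-zero state, and prepare again. Thus $W$, with or without a control qubit, costs $\mathcal{O}(1)$ calls and $\mathcal{O}(\log NM)$ gates.

\subsection{Identifying the stationary state}

For real feature vectors $\ba$ and $\bb$, the inner product of $\ket{\bZ}\ket{\bb}_C$ with $\ket{\ba}_A\ket{\bX}$ is
\[
\sum_{j,m,l}Z_{mj}\,b_l\,a_j\,X_{ml}=(\bX\bb)^T(\bZ\ba).
\]
Consequently
\begin{align}
P_Z\,\ket{\ba}_A\ket{\bX}&=\tfrac{1}{1+c}\,\ket{\bZ}\,\ket{\bX^T\bZ\ba}_C,\label{Eq:PZ}\\
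P_X\,\ket{\bZ}\ket{\bb}_C&=\ket{\bZ^T\bX\bb}_A\,\ket{\bX}.\label{Eq:PX}
\end{align}
Consider the vector
\[
\ket{\phi}=p\,\ket{\be+\bu}_A\ket{\bX}.
\]
It is fixed by $P_X$, and by Eqs.~(\ref{Eq:one}) and (\ref{Eq:PZ}) it is annihilated by $P_Z$. Hence $W\ket{\phi}=\ket{\phi}$.

\subsection{Averaging over the iterations}

The iteration starts from $\ket{\xi}=\ket{\be}_A\ket{\bX}$. Equation~(\ref{Eq:two}) can be rewritten as $\be=p(\be+\bu)-p\,\bZ^T\bX\bg$. By Eq.~(\ref{Eq:PX}) this means
\[
\ket{\xi}=\ket{\phi}-P_X\ket{h},\qquad\text{where }\ket{h}=p\,\ket{\bZ}\ket{\bg}_C .
\]
Since $P_Z\ket{h}=\ket{h}$, we have $W\ket{h}=\ket{h}-2P_X\ket{h}$, and so
\begin{equation}
\ket{\xi}=\ket{\phi}+\tfrac12(W-I)\ket{h}.\label{Eq:split}
\end{equation}
When we average over the powers of $W$, the first term is unchanged and the second telescopes:
\begin{equation}
\frac1K\sum_{k=0}^{K-1}W^k\ket{\xi}=\ket{\phi}+\frac{W^K-I}{2K}\ket{h}.\label{Eq:avg}
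\end{equation}
Moreover $\|h\|\le\sqrt2\,p\|\bu\|/c\le1/c$, because $p\|\bu\|\le\frac12$. For
\[
K=\lceil c^{-1}\epsilon^{-1}\rceil,
\]
the last term of Eq.~(\ref{Eq:avg}) therefore has norm at most $\epsilon$.

\subsection{Reading out the prediction}

We can now state the whole algorithm. Let $\ba$ be $\xt$ or $\be$. With one ancilla qubit, prepare
\begin{equation}
\tfrac{1}{\sqrt2}\big(\ket{0}\ket{\be}_A+\ket{1}\ket{\ba}_A\big)\ket{\bX}.\label{Eq:init}
\end{equation}
Draw $k$ uniformly from $\{0,\dots,K-1\}$ and apply $W^k$ on the branch where the ancilla is $0$. Discard $k$ and everything except the ancilla.

Twice the off-diagonal element of the ancilla is the real number
\begin{equation}
\langle\sigma_x\rangle=\bra{\ba}_A\bra{\bX}\,\frac1K\sum_{k=0}^{K-1}W^k\ket{\xi}.\label{Eq:out}
\end{equation}
By Eq.~(\ref{Eq:avg}) it lies within $\epsilon$ of $p\,\ba^T(\be+\bu)$. This value is $p\sqrt{c}\,\tilde y$ for $\ba=\xt$, sign included, and $p$ for $\ba=\be$.

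\section{Runtime analysis}\label{Sec:runtime}

A run uses $W$ fewer than $K$ times, which proves part (i) of Theorem~\ref{Thm}. For part (ii), put $s=\sqrt{c}\,\tilde y\in[-1,1]$ and run the algorithm with accuracy $\delta=\epsilon/16$. Measure $\sigma_x$ in $\lceil6/\delta^2\rceil$ independent runs for each choice of $\ba$. By Chebyshev's inequality, with probability at least $2/3$ the two sample means $\hat q$ and $\hat p$ are within $2\delta$ of $ps$ and $p$ respectively. Then $\hat p\ge\frac14$, and
\[
\Big|\frac{\hat q}{\hat p}-s\Big|\le\frac{|\hat q-ps|+|s|\,|p-\hat p|}{\hat p}\le16\delta=\epsilon .
\]
Finally, if $r$ eigenvalues carry half of the trace, then $\lmax\ge1/(2r)$ and $1/\lmin\le2r\kappa^2$. This is the only use of the low-rank assumption, and it completes the proof.

For such data the runtime is $\mathcal{O}(\kappa^2\epsilon^{-1}\log NM)$ to prepare the qubit, which is the task counted by SSP, and $\mathcal{O}(\kappa^2\epsilon^{-3}\log NM)$ including the readout. As in SSP, the cost of loading classical data is left out. We call the circuit for $\by$ in every step, whereas they use it once per run, and these calls are included in our count. The term $\log M$ appears in the abstract of SSP though not in their formula. Here it comes only from testing qubits for zero in the reflections, which their amplitude amplification must do as well.

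In both algorithms the qubit holds a rescaled prediction, and $\epsilon$ is the error on that scale. SSP take the overlap of $\ket{\xt}\ket{\by}$ with the normalised state encoding $\bX^+$, which gives the signal $\tilde y/\|\bX^+\|_F$. Ours is $p\sqrt{c}\,\tilde y$. Since $\|\bX^+\|_F\ge\lmin^{-1/2}$ and $p\ge\frac12$, for $c=\Theta(\lmin)$ our signal is at least as large as theirs up to a constant. An absolute error $\eta$ in $\tilde y$ corresponds to $\epsilon=\eta\sqrt{c}$.

The theorem gives the exact least squares prediction, so $\kappa$ takes account of every nonzero singular value. Negligible ones can also be ignored. Split the singular value decomposition as $\bX=\bX_1+\bX_2$, where the singular values kept in $\bX_1\ne0$ are at least $\sqrt{c}$ and $\|\bX_2\|\le\epsilon^2\sqrt{c}$. Define $\bu$, $p$ and $\bg$ from $\bX_1$, but run the circuit on $\bX$. As $\bX_2\bu=\bX_2\bg=0$ and $\bX_2^T\bX_1=0$, Eqs.~(\ref{Eq:two}) and (\ref{Eq:split}) still hold, while the right-hand side of Eq.~(\ref{Eq:one}) becomes $-\sqrt{c}\,\bX_2^T\by$. Hence $\|W\phi-\phi\|=2\|P_Z\phi\|\le2c\epsilon^2$, and $\|W^k\phi-\phi\|$ is on average at most $(K-1)c\epsilon^2\le\epsilon$. The qubit then carries the prediction of the low-rank model $\bX_1$, with the error bound doubled.

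Suppose lastly that we receive only copies of the input states. Without amplitude amplification, the count of SSP has $\kappa^4$ in place of $\kappa^2$, and we recover this bound too. Some phase reference is necessary, since $\by$ and $-\by$ give the same physical state but opposite predictions. We use the one SSP propose: each input $\ket{\psi}$ arrives as $(\ket{0}+\ket{\psi})/\sqrt2$, where the index $0$ is unused by the data. Testing for zero then yields $\ket{\bX}$ with probability $\frac12$. Recording the same test for $\xt$ coherently in the ancilla yields the first factor of Eq.~(\ref{Eq:init}). To obtain $\ket{\bZ}$, place a copy for $\bX$ on $AB$ and one for $\by$ on a spare register $B'$, and postselect on exactly one of $B,B'$ being nonzero. Exchanging $B$ and $B'$ when $A$ is zero leaves $(\ket{\bX}+\ket{\be}\ket{\by})/\sqrt2$ on $AB$. A second postselection multiplies the last term by $-\sqrt{c}$, and the two succeed together with probability at least $\frac14$.

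The reflections are now performed as in \cite{lloyd14}. Up to a phase gate on the ancilla, each controlled reflection is $e^{-i\pi P}$, where $P$ projects onto $\ket{0}$ times a normalised data state. Let $S$ swap the registers on which $P$ acts with a fresh copy of that state. Applying $e^{-i\theta S}$ and discarding the copy sends any state $\tau$ of the computer to $\tau-i\theta[P,\tau]+\mathcal{O}(\theta^2)$ in trace norm. So $n$ rounds with $\theta=\pi/n$ perform the reflection with error $\mathcal{O}(1/n)$. There are fewer than $2K$ reflections, and $n=\mathcal{O}(K/\epsilon)$ keeps their total error below $\epsilon$. The qubit is thus prepared from an expected $\mathcal{O}(K^2/\epsilon)=\mathcal{O}(\kappa^4\epsilon^{-3})$ copies, with $\mathcal{O}(\log NM)$ gates for each.

\section{Conclusion}

We obtained the prediction result of SSP from one circuit that repeats two reflections a random number of times. Its correctness follows from Eqs.~(\ref{Eq:one}), (\ref{Eq:two}) and (\ref{Eq:avg}), and the singular values of the data enter only through a norm bound. We have not tried to optimise the dependence on the accuracy, for which more elaborate solvers do better \cite{dalzell24}. Nor does the argument make the data easier to load, or imply an exponential advantage over classical algorithms that can sample from a low-rank data matrix \cite{gilyen18}. It does show that once the data are available as quantum states, the normal equations can be imposed by reflecting about those states directly.

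\end{document}
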